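\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[numbers]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\newtheorem*{assL}{Assumption $(L_0,L_1)$}
\newtheorem*{assT}{Assumption $(\mathrm{T}_p,\mathrm{J})$}
\newtheorem*{assQ}{Assumption $(\mathrm{poly},\mathrm{Q})$}
\newtheorem*{assK}{Assumption $(\mathrm{ker},B)$}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cP}{\mathcal{P}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\rJ}{\mathrm{J}}
\newcommand{\rQ}{\mathrm{Q}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\id}{\mathrm{id}}
\newcommand{\Id}{\mathrm{I}_d}
\newcommand{\IS}{I_{\mathrm{Stein}}}
\DeclareMathOperator{\KL}{KL}
\DeclareMathOperator{\tr}{tr}
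\DeclareMathOperator{\dv}{div}

\title{A Short Proof of the Descent Lemma for Stein Variational\\ Gradient Descent under $(L_0,L_1)$-Smoothness}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sun, Karagulyan and Richt\'arik proved that Stein Variational Gradient Descent (SVGD), in the population limit, decreases the KL divergence at every step when the potential is $(L_0,L_1)$-smooth, its gradient grows polynomially, and the target satisfies a transport inequality. Their proof follows the gradient along the path of each particle by means of Gr\"onwall's inequality. We show that this analysis can be omitted. The moment bound that controls the iterates also controls the measures between them, by a short continuity argument. The result is a one-page proof of the full theorem, valid for a larger range of step-sizes and under a weaker condition on the Hessian.
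\end{abstract}

\section{Introduction}

Bayesian computation calls for samples from a density $\pi(x)\propto e^{-V(x)}$ on $\R^d$, where the potential $V$ is known and the normalizing constant is not. One way to approximate $\pi$ is to run a descent method on the functional $\mu\mapsto\KL(\mu\mid\pi)$, whose only minimizer is $\pi$. As in Euclidean optimization, the analysis of such a method rests on a \emph{descent lemma}, which bounds from below the progress made in one step. This paper gives a simpler proof of one such lemma.

\subsection{SVGD}

SVGD, due to Liu and Wang \cite{LW16}, moves the current measure along the vector field of steepest descent in a reproducing kernel Hilbert space (RKHS). For potentials with bounded Hessian, descent lemmas in the population limit were proved by Liu \cite{Liu17} and by Korba et al.\ \cite{KSALG20}, with step-sizes that depend on the trajectory. Salim et al.\ \cite{SSR22} removed this dependence using Talagrand's $\mathrm{T}_1$ inequality.

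Sun, Karagulyan and Richt\'arik \cite{SKR22} then treated potentials that are only $(L_0,L_1)$-smooth in the sense of Zhang et al.\ \cite{ZHSJ20}, such as $\|x\|^4$. Their main theorem \cite[Theorem~1]{SKR22} is our subject. Its proof was carried over to mirrored SVGD in \cite{SR22}, and we know of no other proof. The recent analysis of Liu, Ghosh, Lu and Nowicki \cite{LGLN26} needs no transport inequality, but it assumes a quadratic upper bound on $V$ and so does not contain the theorem.

\subsection{Contributions}

We prove the theorem of \cite{SKR22} in full, without invoking any of its lemmas. Table~\ref{tab} compares the two proofs.

\paragraph{No estimate along particle paths:}
The difficulty in the theorem is that the Hessian must be bounded \emph{during} a step, while the induction hypothesis concerns its start. In \cite{SKR22}, a Gr\"onwall lemma bridges this gap by comparing $\|\nabla V\|$ at nearby points. Quoting the Euclidean descent inequality for $(L_0,L_1)$-smooth functions \cite{ZJFW20} would import the same comparison.

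We make no such comparison. The averaged Hessian is bounded by a moment of the current measure, and this moment is at most a constant $C_0$ on the initial sublevel set of $\KL$. Conversely, the step stays in that set as long as the moment is at most $2C_0$. The moment varies continuously, so it can never pass $C_0$.

\paragraph{Weaker conditions:}
The factor $e-1$ in the step-size of \cite{SKR22} comes from the Gr\"onwall lemma and disappears with it. Moreover, $(L_0,L_1)$-smoothness can be relaxed to a polynomial bound on the Hessian. Section~\ref{sec:ex} gives a potential covered by our proof for which the comparison of gradients is false.

\paragraph{Borrowed ideas:}
Changing variables and then bounding a log-determinant is the method of \cite[Theorem~3.3]{Liu17}. The form of the determinant bound that we use is also known \cite{Rump18}. The moment bound is that of \cite{SSR22,SKR22}. First-passage arguments are classical, and so is the restriction of gradient descent to its initial sublevel set; see \cite{LQTRJ23,CCST25} for the latter under generalized smoothness. What we add is the use of the transport inequality inside a step, in place of the Gr\"onwall lemma.

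\begin{table}[ht]
\centering\small
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{p{2.5cm}p{6.2cm}p{5.2cm}}
\toprule
Ingredient & Sun et al.\ \cite{SKR22} & This paper\\
\midrule
Potential term & Gr\"onwall lemma for $\|\nabla V\|$, then integration and estimation of an exponential & Taylor's formula and continuity of one moment\\
Jacobian term & Two derivatives of a log-determinant, then a Neumann series & Series of the logarithm\\
First-order term & Two integrations by parts, through $\nabla\log\mu_n$ & Reproducing property\\
Moment bound & Used at the iterates & Used at and between the iterates\\
\bottomrule
\end{tabular}
\caption{The two proofs of the descent lemma.}
\label{tab}
\end{table}

\subsection{Paper structure}

Section~\ref{sec:set} defines the algorithm and lists the assumptions. Section~\ref{sec:main} states the results, Section~\ref{sec:ex} gives two examples, and Section~\ref{sec:concl} concludes. The whole proof of the descent lemma is in Appendices~\ref{app:prop} and~\ref{app:thm}. The rest of the appendix derives its corollaries.

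\section{Mathematical setting of the problem}\label{sec:set}

\subsection{Notations}

We identify a measure with its Lebesgue density when it has one. We set $\KL(\mu\mid\pi)=\int\log(\mu/\pi)\,\rd\mu$ if $\mu\ll\pi$, and $\KL(\mu\mid\pi)=+\infty$ otherwise. Fix $p\ge1$. Let $\cP_p$ be the set of probability measures on $\R^d$ with finite $p$-th moment, and let $W_p$ be the Wasserstein distance on it. In particular, $W_p(\mu,\delta_0)^p=\int\|x\|^p\mu(\rd x)$. As in \cite{SKR22}, the target $\pi$ belongs to $\cP_p$.

The image of $\mu$ under a map $T$ is $T\#\mu$. The Jacobian of a vector field $h$ is $Dh$, and $\dv h=\tr Dh$. The operator and Hilbert--Schmidt norms of a matrix are $\|\cdot\|_{op}$ and $\|\cdot\|_{HS}$.

\subsection{The definition of the SVGD}

Let $\cH_0$ be the RKHS of a kernel $k$ on $\R^d$, and let $\cH=\cH_0^d$. As in \cite{SKR22}, the partial derivatives of $x\mapsto k(x,\cdot)$ are taken in $\cH_0$. Thus every $f\in\cH_0$ satisfies
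\begin{equation}\label{eq:rep}
f(x)=\langle f,k(x,\cdot)\rangle_{\cH_0},\qquad
\partial_i f(x)=\langle f,\partial_{x_i}k(x,\cdot)\rangle_{\cH_0}.
\end{equation}
The SVGD direction at $\mu$ and the Stein--Fisher information are
\begin{equation}\label{eq:g}
g_\mu:=\int\big[\nabla V(x)\,k(x,\cdot)-\nabla_xk(x,\cdot)\big]\,\mu(\rd x)\in\cH,
\qquad \IS(\mu\mid\pi):=\|g_\mu\|_\cH^2 .
\end{equation}
Given a step-size $\gamma>0$ and $\mu_0\in\cP_p$ with $\KL(\mu_0\mid\pi)<\infty$, the algorithm is
\begin{equation}\tag{SVGD}
\mu_{n+1}=(\id-\gamma g_{\mu_n})\#\mu_n .
\end{equation}

\subsection{Assumptions}

The following four assumptions are those of \cite{SKR22}.

\begin{assL}
The potential is twice differentiable, and for some $L_0,L_1\ge0$ we have $\|\nabla^2V(x)\|_{op}\le L_0+L_1\|\nabla V(x)\|$ on $\R^d$.
\end{assL}

\begin{assT}
For some increasing $\rJ:[0,\infty)\to[0,\infty)$, every $\rho\in\cP_p$ with $\KL(\rho\mid\pi)<\infty$ satisfies $W_p(\rho,\pi)\le\rJ(\KL(\rho\mid\pi))$.
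\end{assT}

\begin{assQ}
We have $\|\nabla V(x)\|\le\rQ(\|x\|)$ on $\R^d$, where $\rQ(r)=\sum_i a_ir^{p_i}$ is a finite sum with $a_i>0$, $p_i\ge0$ and $\max_i p_i=p$.
\end{assQ}

\begin{assK}
For some $B>0$ and all $x$, both $\|k(x,\cdot)\|_{\cH_0}$ and $\|\nabla_xk(x,\cdot)\|_{\cH}$ are at most $B$.
\end{assK}

The first and third assumptions give
\begin{equation}\label{eq:hess}
\|\nabla^2V(x)\|_{op}\le L_0+L_1\rQ(\|x\|).
\end{equation}
This is our only use of $(L_0,L_1)$-smoothness, so every result below remains true with \eqref{eq:hess} in its place.

\section{Main result}\label{sec:main}

The averages of both $\|\nabla V\|$ and $\|\nabla^2V\|_{op}$ are controlled by a single moment,
\[
m(\rho):=\int\rQ(\|x\|)\,\rho(\rd x),\qquad\rho\in\cP_p .
\]
We first bound the change of $\KL$ over part of a step in terms of the largest moment met on the way.

\begin{proposition}\label{prop}
Assume $(\mathrm{ker},B)$, $(L_0,L_1)$ and $(\mathrm{poly},\rQ)$. Let $\mu\in\cP_p$ satisfy $\KL(\mu\mid\pi)<\infty$, and put $\rho_s:=(\id-sg_\mu)\#\mu$ for $s\ge0$. Then $\rho_s\in\cP_p$, and $s\mapsto m(\rho_s)$ is continuous. If $\alpha>1$ and $t\ge0$ satisfy $tB^2(1+m(\mu))\le1-1/\alpha$, then
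\begin{equation}\label{eq:prop}
\KL(\rho_t\mid\pi)-\KL(\mu\mid\pi)\le
-t\Big[1-\frac{tB^2}{2}\Big(\alpha+L_0+L_1\max_{0\le s\le t}m(\rho_s)\Big)\Big]\IS(\mu\mid\pi).
\end{equation}
\end{proposition}

The proof is in Appendix~\ref{app:prop}. The transport inequality keeps the maximum in \eqref{eq:prop} below a constant known in advance, which gives the theorem.

\begin{theorem}[Descent lemma]\label{thm}
Assume $(\mathrm{ker},B)$, $(L_0,L_1)$, $(\mathrm{T}_p,\rJ)$ and $(\mathrm{poly},\rQ)$, and set $C_0:=\rQ\big(\rJ(\KL(\mu_0\mid\pi))+W_p(\pi,\delta_0)\big)$. Suppose that, for some $\alpha>1$,
\begin{equation}\label{eq:step}
\gamma B^2(1+C_0)\le1-\frac1\alpha
\qquad\text{and}\qquad
\gamma B^2(\alpha+L_0+L_1C_0)\le1 .
\end{equation}
Then, for all $n\ge0$,
\begin{equation}\label{eq:descent}
\KL(\mu_{n+1}\mid\pi)-\KL(\mu_n\mid\pi)\le-\frac\gamma2\,\IS(\mu_n\mid\pi).
\end{equation}
\end{theorem}

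The proof is in Appendix~\ref{app:thm}. In \cite[Theorem~1]{SKR22}, inequality \eqref{eq:descent} is obtained, with the same $C_0$, under the condition
\[
\gamma B^2\Big[\alpha^2+(e-1)\big(\max(L_0,L_1,1)+\max(L_1,1)\,C_0\big)\Big]<1-\frac1\alpha .
\]
The bracket exceeds both $1+C_0$ and $\alpha+L_0+L_1C_0$. This condition therefore implies \eqref{eq:step}, and Theorem~\ref{thm} contains the theorem of \cite{SKR22}. The usual consequences follow.

\begin{corollary}[Convergence]\label{cor:conv}
In the setting of Theorem~\ref{thm}, $\IS(\mu_n\mid\pi)\to0$, and for all $n\ge1$,
\[
\frac1n\sum_{i=0}^{n-1}\IS(\mu_i\mid\pi)\le\frac{2\KL(\mu_0\mid\pi)}{n\gamma}.
\]
\end{corollary}

\begin{corollary}[Complexity]\label{cor:comp}
Under the four assumptions, normalize $V$ so that $\pi=e^{-V}$ and take $\mu_0=\mathcal N(0,\Id)$. Put
\[
\sigma:=\sqrt{d+p-1},\qquad K:=V(0)+\sigma\rQ(\sigma),\qquad
\frac1\gamma:=B^2\Big(2+L_0+\max(L_1,2)\,\rQ\big(2\rJ(K)+\sigma\big)\Big).
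\]
Then the average in Corollary~\ref{cor:conv} is at most $\varepsilon$ whenever $n\ge2K/(\gamma\varepsilon)$.
\end{corollary}

To read off the orders, fix $p$, $B$, $L_0$, $L_1$ and $\rQ$, and suppose that $V(0)=\cO(d^{(p+1)/2})$.
\begin{itemize}
\item If $\rJ(r)=\lambda_{BV}(r^{1/p}+(r/2)^{1/(2p)})$, then $\cO\big(\varepsilon^{-1}(1+\lambda_{BV}^p)\,d^{p+1}\big)$ iterations suffice.
\item If $\rJ(r)=\sqrt{2r/\lambda_{\mathrm T}}$, then $\cO\big(\varepsilon^{-1}(1+\lambda_{\mathrm T}^{-p/2})\,d^{(p+1)(p+2)/4}\big)$ iterations suffice.
\end{itemize}
These are the powers of $d$ and $\varepsilon$ found in \cite[Theorem~2]{SKR22}.

\section{Examples}\label{sec:ex}

Both examples use the following criterion of Bolley and Villani \cite[Corollary~2.3]{BV05}. If $\int e^{a\|x\|^p}\pi(\rd x)<\infty$ for some $a>0$, then $(\mathrm T_p,\rJ)$ holds with $\rJ(r)=\lambda_{BV}(r^{1/p}+(r/2)^{1/(2p)})$ for a finite constant $\lambda_{BV}$.

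The model case of \cite{SKR22} is $V(x)=\|x\|^\beta$ with $\beta\ge2$. Here $\|\nabla V(x)\|=\beta\|x\|^{\beta-1}$ and $\|\nabla^2V(x)\|_{op}=\beta(\beta-1)\|x\|^{\beta-2}$. The assumptions on the target hold with $p=\beta-1$, $\rQ(r)=\beta r^p$, $L_0=\beta(\beta-1)$ and $L_1=\beta-1$.

The second example separates the two proofs. On $\R$, let $V(x)=x^2+\sin(x^2)$, so that
\[
V'(x)=2x\big(1+\cos(x^2)\big),\qquad V''(x)=2+2\cos(x^2)-4x^2\sin(x^2).
\]
With $p=2$ and $\rQ(r)=2+2r^2$, we have $|V'(x)|\le\rQ(|x|)$ and $|V''(x)|\le2\rQ(|x|)$. The criterion holds with $a=1/2$. Hence Theorem~\ref{thm} applies through \eqref{eq:hess}, with $L_0=0$ and $L_1=2$.

However, wherever $\sin(x^2)=-1$ we have $V''(x)=2+4x^2$ and $|V'(x)|=2|x|$. So $V$ is not $(L_0,L_1)$-smooth for any constants, and $V''$ is not bounded above. Furthermore, for large $x$ the derivative climbs from $0$ to about $4x$ over a distance of order $1/x$. Thus no comparison $|V'(y)|\le c_1+c_2|V'(x)|$ holds uniformly over $|y-x|\le\delta$, for any $\delta>0$.

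\section{Conclusion and Future work}\label{sec:concl}

The descent lemma for SVGD under $(L_0,L_1)$-smoothness needs only the computation used for a bounded Hessian, a moment bound, and the intermediate value theorem. The argument relies on the finiteness of $\KL(\mu_n\mid\pi)$, so it is confined to the population limit. It would be interesting to apply it to the joint law of finitely many particles, for which the analysis of \cite{LGLN26} assumes a bounded Hessian.

\begin{thebibliography}{99}\small

\bibitem{BV05} F.~Bolley and C.~Villani. Weighted Csisz\'ar--Kullback--Pinsker inequalities and applications to transportation inequalities. \emph{Ann. Fac. Sci. Toulouse Math.}, 14:331--352, 2005.

\bibitem{CCST25} D.~Y. Cao, A.~Y. Chen, K.~Sridharan, and B.~Tang. Efficiently escaping saddle points under generalized smoothness via self-bounding regularity. arXiv:2503.04712.

\bibitem{EG92} L.~C. Evans and R.~F. Gariepy. \emph{Measure Theory and Fine Properties of Functions}. CRC Press, 1992.

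\bibitem{KSALG20} A.~Korba, A.~Salim, M.~Arbel, G.~Luise, and A.~Gretton. A non-asymptotic analysis for Stein variational gradient descent. \emph{NeurIPS}, 2020.

\bibitem{LQTRJ23} H.~Li, J.~Qian, Y.~Tian, A.~Rakhlin, and A.~Jadbabaie. Convex and non-convex optimization under generalized smoothness. arXiv:2306.01264.

\bibitem{Liu17} Q.~Liu. Stein variational gradient descent as gradient flow. \emph{NeurIPS}, 2017.

\bibitem{LW16} Q.~Liu and D.~Wang. Stein variational gradient descent: a general purpose Bayesian inference algorithm. \emph{NeurIPS}, 2016.

\bibitem{LGLN26} Z.~Liu, S.~Ghosh, Y.~Lu, and T.~Nowicki. Improved analysis of Stein variational gradient descent. arXiv:2612.41400.

\bibitem{Rump18} S.~M. Rump. Estimates of the determinant of a perturbed identity matrix. \emph{Linear Algebra Appl.}, 558:101--107, 2018.

\bibitem{SSR22} A.~Salim, L.~Sun, and P.~Richt\'arik. A convergence theory for SVGD in the population limit under Talagrand's inequality T1. \emph{ICML}, 2022.

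\bibitem{SKR22} L.~Sun, A.~Karagulyan, and P.~Richt\'arik. Convergence of Stein variational gradient descent under a weaker smoothness condition. \emph{AISTATS}, PMLR 206:3693--3717, 2023. Statements are cited from arXiv:2206.00508 (June 2022).

\bibitem{SR22} L.~Sun and P.~Richt\'arik. A note on the convergence of mirrored Stein variational gradient descent under $(L_0,L_1)$-smoothness condition. arXiv:2206.09709.

\bibitem{ZJFW20} B.~Zhang, J.~Jin, C.~Fang, and L.~Wang. Improved analysis of clipping algorithms for non-convex optimization. \emph{NeurIPS}, 2020.

\bibitem{ZHSJ20} J.~Zhang, T.~He, S.~Sra, and A.~Jadbabaie. Why gradient clipping accelerates training: a theoretical justification for adaptivity. \emph{ICLR}, 2020.

\end{thebibliography}

\appendix
\section*{Appendix}

\section{Convergence results}

\subsection{Proof of Proposition~\ref{prop}}\label{app:prop}

Write $g=g_\mu$ and $b=B\|g\|_\cH$. Let $X\sim\mu$ and $X_s=X-sg(X)$, so that $X_s\sim\rho_s$. The integrand in \eqref{eq:g} has $\cH$-norm at most $B(\rQ(\|x\|)+1)$. Together with \eqref{eq:rep} and Cauchy--Schwarz, this gives, for all $x$,
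\begin{equation}\label{eq:b}
\|g(x)\|\le b,\qquad\|Dg(x)\|_{HS}\le b,\qquad b\le B^2(1+m(\mu)).
\end{equation}
Since $g$ is bounded, $\rho_s\in\cP_p$, and $m(\rho_s)=\E\,\rQ(\|X_s\|)$ is continuous in $s$ by dominated convergence.

By hypothesis $tb\le1-1/\alpha$. So $tg$ is a contraction and $\id-tg$ is a bi-Lipschitz bijection of $\R^d$. With $A=t\,Dg(X)$, the change of variables formula\footnote{For a $C^2$ kernel, $g$ is $C^1$ and this is the formula from calculus. In general, \eqref{eq:b} still makes $g$ Lipschitz with constant $b$, and $(T\#\mu)(T(x))\,|\det DT(x)|=\mu(x)$ holds almost everywhere for any bi-Lipschitz bijection $T$ \cite[Section~3.3]{EG92}.} reads $\rho_t(X_t)\det(\Id-A)=\mu(X)$. Hence, almost surely,
\begin{equation}\label{eq:cv}
\log\frac{\rho_t}{\pi}(X_t)-\log\frac{\mu}{\pi}(X)=V(X_t)-V(X)-\log\det(\Id-A).
\end{equation}
Taylor's formula, valid because the Hessian is locally bounded, and \eqref{eq:hess} give
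\begin{equation}\label{eq:V}
\big|V(X_t)-V(X)+t\langle\nabla V(X),g(X)\rangle\big|
\le b^2\int_0^t(t-s)\big(L_0+L_1\rQ(\|X_s\|)\big)\,\rd s .
\end{equation}
For $j\ge2$ we have $|\tr A^j|\le\|A\|_{HS}\|A^{j-1}\|_{HS}\le(tb)^j$. The series $-\log\det(\Id-A)=\sum_{j\ge1}\tr(A^j)/j$ therefore gives
\begin{equation}\label{eq:det}
\big|\log\det(\Id-A)+t\dv g(X)\big|\le\frac{(tb)^2}{2(1-tb)}\le\frac{\alpha t^2b^2}{2}.
\end{equation}
In particular, the right-hand side of \eqref{eq:cv} is integrable. Taking expectations in \eqref{eq:cv}--\eqref{eq:det}, we get
\[
\KL(\rho_t\mid\pi)-\KL(\mu\mid\pi)\le
-t\,\E\big[\langle\nabla V(X),g(X)\rangle-\dv g(X)\big]
+\frac{t^2b^2}{2}\Big(\alpha+L_0+L_1\max_{0\le s\le t}m(\rho_s)\Big).
\]
By \eqref{eq:rep}, the expectation on the right is the inner product of $g$ with the integral in \eqref{eq:g}. It therefore equals $\|g\|_\cH^2=\IS(\mu\mid\pi)$. As $b^2=B^2\IS(\mu\mid\pi)$, this is \eqref{eq:prop}. \qed

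\subsection{Proof of Theorem~\ref{thm}}\label{app:thm}

Let $\cS:=\{\rho\in\cP_p:\KL(\rho\mid\pi)\le\KL(\mu_0\mid\pi)\}$. Jensen's inequality for each monomial of $\rQ$, the triangle inequality and $(\mathrm T_p,\rJ)$ give
\begin{equation}\label{eq:moment}
\rho\in\cS\quad\Longrightarrow\quad
m(\rho)\le\rQ\big(W_p(\rho,\delta_0)\big)\le\rQ\big(W_p(\rho,\pi)+W_p(\pi,\delta_0)\big)\le C_0 .
\end{equation}
Note that $C_0>0$, because $\pi\ne\delta_0$.

Suppose that $\mu_n\in\cS$, as is the case for $n=0$. By \eqref{eq:moment} and the first condition in \eqref{eq:step}, Proposition~\ref{prop} applies to $\mu=\mu_n$ and every $t\in[0,\gamma]$. By the second condition, it shows that for $c\in\{1,2\}$,
\begin{equation}\label{eq:c}
\max_{0\le s\le t}m(\rho_s)\le c\,C_0\quad\Longrightarrow\quad
\KL(\rho_t\mid\pi)-\KL(\mu_n\mid\pi)\le-t\Big(1-\frac c2\Big)\IS(\mu_n\mid\pi).
\end{equation}

The continuous function $s\mapsto m(\rho_s)$ starts at or below $C_0$. If it exceeded $C_0$ somewhere on $[0,\gamma]$, it would reach some level $\ell\in(C_0,2C_0]$ at a first time $t\le\gamma$. Then \eqref{eq:c} with $c=2$ would give $\rho_t\in\cS$, and \eqref{eq:moment} would give $\ell=m(\rho_t)\le C_0$, a contradiction.

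So \eqref{eq:c} applies with $c=1$ and $t=\gamma$. Since $\rho_\gamma=\mu_{n+1}$, this is \eqref{eq:descent}. It also shows that $\mu_{n+1}\in\cS$, which completes the induction. \qed

\subsection{Proof of Corollary~\ref{cor:conv}}

Summing \eqref{eq:descent} and using $\KL\ge0$ gives $\sum_{i\ge0}\IS(\mu_i\mid\pi)\le2\KL(\mu_0\mid\pi)/\gamma$. Both claims follow. \qed

\section{Complexity results}

\subsection{Proof of Corollary~\ref{cor:comp}}

Let $X\sim\mathcal N(0,\Id)$. The recursion for the moments of $\|X\|$ and Jensen's inequality give
\[
\E\|X\|^{p+1}=\sigma^2\,\E\|X\|^{p-1}\le\sigma^2\big(\E\|X\|^{p+1}\big)^{\frac{p-1}{p+1}} .
\]
Hence $\E\|X\|^q\le\sigma^q$ for $0\le q\le p+1$. Since $\log\mu_0\le0$ and $V(x)\le V(0)+\|x\|\rQ(\|x\|)$, we obtain
\[
\KL(\mu_0\mid\pi)\le\E\,V(X)\le K .
\]
Next, $W_p(\pi,\delta_0)\le W_p(\pi,\mu_0)+W_p(\mu_0,\delta_0)\le\rJ(K)+\sigma$, so $C_0\le\rQ(2\rJ(K)+\sigma)$. The stated $\gamma$ thus satisfies \eqref{eq:step} with $\alpha=2$, and Corollary~\ref{cor:conv} gives the claim. \qed

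\end{document}
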